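\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\rd}{\mathrm d}
\newcommand{\re}{\mathrm e}
\newcommand{\ri}{\mathrm i}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\Large\bf Satellite Bands and a Cantor Phase Diagram\\ for Small-World Matrices of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
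\maketitle

\begin{abstract}
We determine the limiting phase diagram of small-world matrices obtained by adding Poissonian short-cuts, of mean number $0<c<1$ per vertex and strength $J=\tau d$, to a random regular graph of degree $d$. The thermodynamic limit is taken first, and then $d\to\infty$. We treat connectivity matrices and, below the centre of their main band, graph Laplacians. The spectral type at energy $Jx$ is decided by an explicit function $\chi(x)$, the mean absolute row sum of the resolvent of a finite Poisson tree. Compact intervals on which $\chi>\tau$ carry purely absolutely continuous spectrum for large $d$. Where $\chi<\tau$ there is dense point spectrum with dynamical localisation, except on a set of $x$ whose measure tends locally to zero. The first region is open and dense, while the second is nowhere dense and has positive measure. In particular, the number of bands of extended states separated by localised states tends to infinity. This establishes at large degree the band structure that K\"uhn and van Mourik observed numerically for $d=2$. The only disorder is that of the graph.
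\end{abstract}

\section{Introduction}

Small-world networks arise when sparse random short-cuts are added to a regular structure \cite{WS}. Their spectra govern diffusion and wave propagation, and attracted attention early on \cite{Mon}. Replica and cavity methods \cite{ACAT,Ku,Rog} give numerical access to such spectra in the thermodynamic limit, and distinguish extended from localised states. In this way K\"uhn and van Mourik \cite{KvM} found that strong Poissonian short-cuts split the spectrum of a ring into a central band and several satellite bands of extended states. The gaps appeared to contain only localised states, and there was structure on many scales. Direct diagonalisation converged too slowly to confirm the transitions, and the matter was left open.

Rigorous results on such transitions mostly concern the Anderson model on a regular tree. Localisation was proved in \cite{AM,Aiz}, and the existence of extended states in \cite{Kle}. Aizenman and Warzel \cite{AW} showed that rare resonances produce extended states when the $\ell^1$ norm of the Green function grows exponentially. Bapst \cite{Bap} located the transition at large degree, and Aggarwal and Lopatto \cite{AL} proved that it consists there of finitely many sharp mobility edges. The localisation proofs, and those locating the transition, rely on a random potential with a regular distribution. Less is known when all the disorder comes from the graph and is therefore discrete. Absolutely continuous spectrum exists on Galton--Watson trees with small relative degree fluctuations \cite{Bor,AB}. Becker and Oltman \cite{BO} exclude it just above the percolation threshold of a regular tree, without obtaining pure point spectrum. The recent papers \cite{BCS,KP} concern the averaged density of states, which does not determine the spectral type.

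Here we prove that the satellite bands exist, and find their positions, when the ring is replaced by a random regular graph of large degree $d$, a case included in the ensemble of \cite{KvM}. The short-cuts have any fixed mean number $c\in(0,1)$ per vertex, and strength $J=\tau d$. They form finite trees, whose resolvents define the function $\chi$ in Eq.~(\ref{chi}). We show, for the infinite limiting graph, that
\begin{itemize}
\item[(i)] if $\chi>\tau$ on a compact interval $I$, the spectrum in $JI$ is purely absolutely continuous for large $d$;
\item[(ii)] if $\chi(x)<\tau$, there is dynamical localisation around $Jx$, except for a set of $x$ whose measure in any bounded interval tends to zero as $d\to\infty$.
\end{itemize}
For Laplacians, energies are measured from the centre of the main band and we take $x<0$. Now $\chi$ is infinite at every eigenvalue of every finite tree, yet finite almost everywhere. The limiting localised phase is therefore, up to a null set, a Cantor set of positive measure, and the number of transitions grows without bound.

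Part (i) uses the resonance mechanism of \cite{AW}. The smoothness it requires comes from a theorem of Li \cite{Li}, which was applied to cavity equations by Bordiga, Cipolloni and Salvi \cite{BCS}. Part (ii) uses fractional moments \cite{AM,Aiz}. Its main new ingredient is a quantitative bound on the density of the cavity fields, generated by the discrete disorder itself.

Sect.~\ref{sec:model} introduces the ensemble, its cavity equations and the function $\chi$. Extended states are analysed in Sect.~\ref{sec:ext}, and localised states in Sect.~\ref{sec:loc}. The main theorem and its consequences are given in Sect.~\ref{sec:res}, and Sect.~\ref{sec:concl} lists what remains open.

\section{Small-World Networks}\label{sec:model}

\subsection{The Ensemble and Its Thermodynamic Limit}

Fix $0<c<1$ and $\tau>0$, and put $J=\tau d$. Take a uniformly random $d$-regular graph on $N$ vertices, whose edges we call \emph{base edges}. Independently, join each pair of vertices by a \emph{short-cut} with probability $c/N$.

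As $N\to\infty$ this graph converges locally to a random tree with root $o$. Every vertex has an independent Poisson$(c)$ number of short-cut children. A base child has $d-1$ base children, and every other vertex has $d$. On this tree we consider
\begin{equation}
H=\mathsf A^{\rm b}+J(\mathsf A^{\rm s}-\kappa\mathsf D^{\rm s}),\qquad\kappa\in\{0,1\},
\end{equation}
where $\mathsf A^{\rm b}$ and $\mathsf A^{\rm s}$ are the two adjacency operators and $\mathsf D^{\rm s}$ counts the short-cuts at each vertex. For $\kappa=0$ this is the weighted connectivity matrix, and we set $\Omega=\R$. For $\kappa=1$, $H-d$ is the graph Laplacian with the sign convention of \cite{KvM}, and we set $\Omega=(-\infty,0)$.

The components formed by the short-cuts are called \emph{clusters}. They are independent copies of a Poisson$(c)$ Galton--Watson tree $T$, which is finite. The \emph{generation} of a cluster is the number of base edges separating it from $o$. Since $H$ is a bounded perturbation of a direct sum of finite matrices, it is essentially self-adjoint on finitely supported vectors. We write $G(z)=(H-z)^{-1}$ for $z$ in the upper half-plane $\HH$, and $\mu_o$ for the spectral measure at $o$. The tree is unimodular, so a property holding almost surely at the root holds almost surely at every vertex \cite{ALy}.

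Let $\Sigma_{\rm ac}$ be the union of the open intervals in which, almost surely, the spectrum is purely absolutely continuous and $\mu_o$ has an almost everywhere positive density. Let $\Sigma_{\rm loc}$ be the union of the open intervals $\cI$ for which, with some $a>0$,
\begin{equation}\label{dyn}
\E\sum_y\re^{a\dist(o,y)}\sup_{|f|\le1}\big|\langle\delta_y,f(H)1_{\cI}(H)\delta_o\rangle\big|^2<\infty .
\end{equation}
The choice $f(\lambda)=\re^{-\ri t\lambda}$ gives dynamical localisation, hence pure point spectrum in $\cI$. Indicators of single eigenvalues show that the eigenspaces are spanned by exponentially decaying vectors. The two sets are open and disjoint.

\subsection{Cavity Equations}

Let $G^v$ be the resolvent of the restriction of $H$ to $v$ and its descendants. A base child $v$ sends its parent the \emph{message} $\Gamma_v=G^v(v,v)$, and a short-cut child sends $\Delta_v=\kappa J+J^2G^v(v,v)$. Let $S_v$ and $Z_v$ be the sums of the base and short-cut messages received by $v$. The Schur complement formula gives
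\begin{equation}\label{cav}
W_v=z+S_v+Z_v,\qquad\Gamma_v=-\frac1{W_v},\qquad\Delta_v=\kappa J-\frac{J^2}{W_v+\kappa J},
\end{equation}
and $G(o,o)=-1/W_o$. For a descendant $w$ of $v$, $|G^v(v,w)|$ is the product of the edge weights and of the $|G^u(u,u)|$ along the path from $v$ to $w$.

Write $M_T=\mathsf A_T-\kappa\mathsf D_T$ for the unweighted matrix of a finite tree. If $v$ is a base child with cluster $T$, the block of $G^v$ on $T$ is $(JM_T-z-\diag S)^{-1}$. Consequently
\begin{equation}\label{im}
\Im\Gamma_v\ge\sum_{w\in T}|G^v(v,w)|^2\Im S_w,\qquad\Im\Gamma_v\ge|G^v(v,w)|^2\Im\Gamma_{w'} .
\end{equation}
The second inequality follows by iteration, for any $w$ in the subtree of $v$ and any base child $w'$ of $w$.

\subsection{The Cluster Susceptibility}

Put $g(x)=(M_T-x)^{-1}$ and
\begin{equation}\label{chi}
\chi(x)=\E\,\frac1{|T|}\sum_{u,v\in T}|g_{uv}(x)|,
\end{equation}
the sum being $+\infty$ if $x\in\spec M_T$. Given the unrooted tree, the root of $T$ is uniform. Denoting it also by $o$, we have $\chi=\E\sum_v|g_{ov}|$ away from tree eigenvalues.

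\begin{lemma}\label{L:chi}
There is $p=p(c)\in(1,2)$ such that $\E\|g(x)\|^p$ and $\chi(x)$ are finite for almost every $x$. For every $\tau>0$, the set $\{\chi>\tau\}\cap\Omega$ is open and dense in $\Omega$, and $\{\chi<\tau\}\cap\Omega$ has positive measure.
\end{lemma}

\begin{proof}
We have $\PP(|T|=n)=\re^{-cn}(cn)^{n-1}/n!\le c^{-1}(c\re^{1-c})^n$, with $c\re^{1-c}<1$. There are at most $4^n$ rooted shapes of size $n$. By H\"older's inequality their probabilities satisfy $\sum_Tp_T^\beta|T|<\infty$ for some $\beta\in(1/2,1)$. For $1<p<1/\beta$,
\[
\int_a^{a+1}\big(\E\|g(x)\|^p\big)^\beta\rd x\le\sum_Tp_T^\beta\sum_{\theta\in\spec M_T}\int_a^{a+1}\frac{\rd x}{|x-\theta|^{p\beta}} .
\]
This is finite, and tends to zero as $a\to-\infty$ by dominated convergence. Since $\chi\le\E[|T|\,\|g\|]\le C(\E\|g\|^p)^{1/p}$, the first and last assertions follow.

The function $\chi$ is lower semicontinuous, being a sum of continuous functions with values in $[0,\infty]$. It is infinite at tree eigenvalues, and these are dense in $\Omega$. Indeed, the matrices of growing balls in the $k$-regular tree converge strongly to an operator with spectrum $-\kappa k+[-2\sqrt{k-1},2\sqrt{k-1}]$, and for $k\ge2$ these intervals cover $\Omega$.
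\end{proof}

\section{Extended States}\label{sec:ext}

Fix a compact interval $I\subset\Omega$, and let $\mathcal Z=\{z:\Re z\in JI,\ 0<\Im z\le\sqrt d\}$. In this section $d$ is large. Constants $C$, and terms $o(1)$ as $d\to\infty$, depend only on $c$, $\tau$ and $I$.

\subsection{A Priori Bounds}

\begin{lemma}\label{L:tail}
For a base child $v$ with cluster $T$, let $\mathcal R^2=\sum_{w\in T}|G^v(v,w)|^2\ge|\Gamma_v|^2$. Then $\PP(\mathcal R>t)\le C(t^{-2}+\ln d)/d$ for all $z\in\HH$ and $t>0$.
\end{lemma}

\begin{proof}
Suppose that $q=\PP(\mathcal R>t)\ge48\ln d/(d-1)$. Choose $y>0$ with $\PP(\Im\Gamma\ge y)\ge q/2\ge\PP(\Im\Gamma>y)$. By Chernoff's bound, $\Im S_w\ge(d-1)qy/4$ for all $w\in T$, except with probability at most $\E|T|\,\re^{-(d-1)q/16}<q/2$. By (\ref{im}), $\Im\Gamma\ge t^2(d-1)qy/4$ with probability greater than $q/2$. The choice of $y$ then forces $t^2(d-1)q\le4$.
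\end{proof}

\begin{lemma}\label{L:small}
Uniformly on $\mathcal Z$, $u(z):=d\,\E\min(1,|\Gamma|/J)=o(1)$. Moreover, $\Gamma$ lies in any given set of diameter less than $1/(CJ)$ with probability at most $1-1/C$.
\end{lemma}

\begin{proof}
A sum $S$ of at most $d$ base messages satisfies
\begin{equation}\label{Ssmall}
\PP(|S|>\theta J)\le u(z)/\theta,\qquad0<\theta\le1 .
\end{equation}
Take $\theta=1$ if $\kappa=0$, and $\theta=\min(1,\dist(I,0)/2)$ if $\kappa=1$. We prove both assertions under the assumption $u(z)\le\theta/8$. This suffices, because $u$ is continuous and $u\le\sqrt d/J$ on the line $\Im z=\sqrt d$.

Let $W$ and $W'$ be $z$ plus independent sums of $d-1$ and $d$ base messages, and put $\Delta=\kappa J-J^2/(W'+\kappa J)$. Then $\Gamma^0=-1/W$ and $\Gamma^1=-1/(W+\Delta)$ have the laws of $\Gamma$ given that the cluster is a single vertex, respectively a single edge. Both shapes have probability at least $c\re^{-2c}$. We can therefore sample $\Gamma$ so that, with probability $2c\re^{-2c}$, it is chosen from such a pair by a fair coin.

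With probability at least $3/4$, (\ref{Ssmall}) gives $|W|\le CJ$ and $|\Delta|\ge J/C$. Then $|\Gamma^0-\Gamma^1|=|\Delta|/(|W||W+\Delta|)\ge1/(CJ)$. Together with Lemma \ref{L:tail} this shows that
\begin{equation}\label{pair}
1/(CJ)\le|\Gamma^0-\Gamma^1|\le2d^{-1/4}
\end{equation}
with probability at least $1/2$. The second assertion follows.

Except with probability $\re^{-d/C}$, at least $m=\lfloor d^{1/4}\rfloor$ of the base messages received by $v$ are chosen from pairs satisfying (\ref{pair}). Condition on everything but the first $m$ such coins. Then $W_v$ ranges over a set of diameter at most $2$. Apply the Littlewood--Offord inequality \cite{Erd} to the real or the imaginary parts. It bounds the conditional probability of $|W_v|\le d^{1/16}/J$ by $Cd^{1/16}m^{-1/2}$. This probability vanishes unless $|W_v|<3$ for all outcomes of the coins. Hence
\[
\PP(|\Gamma|\ge Jd^{-1/16})\le\re^{-d/C}+Cd^{-1/16}\,\PP(|\Gamma|>1/3)\le Cd^{-17/16}\ln d .
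\]
Integrating Lemma \ref{L:tail} over $0<t<Jd^{-1/16}$, we obtain $u(z)\le Cd^{-1/16}\ln d$.
\end{proof}

\subsection{Solutions on the Real Axis}

Fix $d$ and let $z_j\to\lambda\in JI$. Mark each vertex with $W_v(z_j)$, regarded as a point of the Riemann sphere. Mark each base child also with $Y_v=\Im\Gamma_v(z_j)/y_j\in[0,\infty]$, where $y_j$ is a median of $\Im\Gamma(z_j)$. Along a subsequence the marked tree converges in law. We call the result a \emph{limit} at $\lambda$.

In a limit, disjoint marked subtrees are still independent, with laws depending only on the type of their top vertex. Messages are still given by (\ref{cav}), and $W_v=\lambda+S_v+Z_v$ whenever $v$ receives at most one infinite message.

We use the following consequence of \cite[Theorem 1.5]{Li}. Let $\sigma$ be the stationary measure on $\R\cup\{\infty\}$ of a compactly supported law on $\mathrm{SL}_2(\R)$ whose support generates a Zariski dense subgroup. There is $\epsilon_1>0$ such that
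\begin{equation}\label{Li}
\int\re^{\ri\xi\varphi}\,r\,\rd\sigma=O(|\xi|^{-\epsilon_1})
\end{equation}
for every smooth $r$, uniformly over phases $\varphi$ that are bounded in $C^2$ and have $|\varphi'|$ bounded below on the support of $r$. In particular $\sigma$ has no atoms.

\begin{lemma}\label{L:dich}
In every limit all messages are almost surely finite, and one of the following holds.
\begin{itemize}
\item[(a)] $\Gamma\in\HH$ almost surely.
\item[(b)] All messages are real and $\Gamma$ has a density. On every bounded interval, the law of $Z_v$ dominates a positive multiple of Lebesgue measure.
\end{itemize}
\end{lemma}

In case (b) we speak of a \emph{real limit}.

\begin{proof}
\emph{Step 1: a zero--one law.} Let $\nu$ be the law of $\Gamma$. Let $\cA$ be either $\HH$ or, if all finite messages are real, a subset of $\R$ which carries the absolutely continuous part of $\nu$ and is null for the singular part. Suppose that $\alpha=\nu(\cA)>0$. We claim that $\alpha=1$ and that all messages are finite.

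Suppose that $v$ receives a base message $\Gamma_1\in\cA$. Along a further subsequence, $W_v(z_j)-\Gamma_1(z_j)$ converges jointly with the marks to a variable independent of $\Gamma_1$, with values in $\HH\cup\R\cup\{\infty\}$. So almost surely $W_v\notin\{0,-\kappa J\}$, and $v$ sends a finite message. If moreover $v$ is a base child receiving only finite messages, then $\Gamma_v\in\cA$ almost surely. A union bound now gives
\[
1-\alpha\le(d+1)(1-\alpha)^{d-1}.
\]
By Lemma \ref{L:small}, $v$ receives only finite messages with probability at least $\re^{-c}(1-o(1))\ge1/3$. Hence also $3\alpha\ge1-(1-\alpha)^{d-1}$. By concavity this forces $\alpha\ge1/4$, and the displayed inequality then gives $\alpha=1$. The claim follows.

If $\nu(\HH)>0$ we obtain (a). Assume from now on that $\nu(\HH)=0$. Then $\Delta$ is not in $\HH$ either, since otherwise the parent's $W$ would be, with positive probability.

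\emph{Step 2: a density.} As in \cite{BCS}, we combine (\ref{Li}) with convolution. We first need a stationary measure. The measures $0\le\rho\le\nu$ of mass $d^{-2}$ form a compact convex set, on which weak and setwise convergence agree. Let $\rho'$ be the restriction of $\nu-\rho$ to $[-J,J]$; its mass $|\rho'|$ is $1-o(1/d)$. Let $P_\rho$ be the Markov operator of the random map
\[
X\mapsto-1/(\lambda+S'+X),
\]
where $S'$ is a sum of $d-2$ independent samples from $\rho'/|\rho'|$. Consider vertices without short-cut children that receive one message from $\rho$ and the others from $\rho'$. They show that
\[
\nu\ge\re^{-c}(d-1)|\rho'|^{d-2}P_\rho\rho\ge P_\rho\rho .
\]
By the Schauder--Tychonoff theorem, the continuous map $\rho\mapsto P_\rho\rho$ has a fixed point. Then $\sigma=d^2\rho$ is stationary.

The variable $S'$ is bounded, and it is not constant, by the second part of Lemma \ref{L:small}. Two different matrices $\left(\begin{smallmatrix}0&-1\\1&a\end{smallmatrix}\right)$ generate a group containing non-trivial upper and lower unipotent matrices, and such a group is Zariski dense. So (\ref{Li}) applies.

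A short-cut child without short-cut children sends $\kappa J-J^2/(\lambda+\kappa J+s+X)$, where $X$ is one base message and $s$ is the sum of the others. Draw $X$ from $r\rho$, with $0\le r\le1$ a smooth bump, and confine $s$ to a small interval of positive probability. Choose these so that $r\rho\ne0$ and the denominator stays away from zero. By (\ref{Li}), the law of $\Delta$ dominates a non-zero measure with polynomial Fourier decay. A high convolution power of it has a continuous density.

Thus, for some $k$, the law of a sum of $k$ short-cut messages dominates a multiple of Lebesgue measure on some interval. Since a vertex has $k$ short-cut children with positive probability, $\nu$ has an absolutely continuous part. By Step 1, $\nu$ has a density and all messages are finite.

\emph{Step 3: the lower bound.} We show that $\Delta$ takes both signs. For $\kappa=0$ we have $\Delta=-J^2/W$, so sufficiently many incoming short-cut messages of one sign produce the other.

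For $\kappa=1$ we have $\Delta=JW/(W+J)$. Many negative messages give $W<-J$ and $\Delta>0$, so positive values always occur. Many positive messages give $W>0$ and $\Delta\in(0,J)$. By (\ref{Ssmall}), $\lambda+S_v<0$ with positive probability. Adding values from a compact subset of $(0,J)$ one at a time then brings $W$ into $(-J,0)$, where $\Delta<0$.

Convolution powers make the interval of Step 2 as long as we wish. Adding messages close to a positive or a negative point of the support of $\Delta$ then moves it over any given bounded interval. Every number of short-cut children has positive probability, so (b) follows.
\end{proof}

\subsection{Instability of Real Solutions}

Consider a real limit. A \emph{link} consists of a base child $v$, a vertex $w$ of its cluster $T$, and a base child $w'$ of $w$. Let $Q$ be the matrix $JM_T-\lambda-\diag S$ with the message of $w'$ left out. It is almost surely invertible. Put $a=Q^{-1}_{vv}$, $b=Q^{-1}_{ww}$ and $t=Q^{-1}_{vw}$. Restoring the message is a rank-one perturbation, so
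\begin{equation}\label{link}
\Gamma_v=a-\frac{t^2}{W_{w'}+b},\qquad|G^v(v,w')|=\frac{|t|}{|W_{w'}+b|}.
\end{equation}
The same applies to a chain of consecutive links, with $Q$ the matrix on the union of their clusters. Call a link \emph{weak} if $|T|\le n_0$ and $\|Q^{-1}\|\le\theta$.

\begin{lemma}\label{L:link}
Let $\chi>\tau$ on $I$. There are $n_0$, $\theta>0$ and $\Lambda>1$ such that, for large $d$, the following holds in every real limit. A chain of $n$ weak links has $|a|,|b|\le1/2$ and $|t|\le2^{-n}$. The sum of $|t|$ over all such chains from a given base child has mean at least $\Lambda^n$.
\end{lemma}

\begin{proof}
Let $\chi_n=\E[1_{|T|\le n}\min(n,|T|^{-1}\sum_{u,v}|g_{uv}|)]$. These functions are continuous and increase to $\chi$. By compactness, $\chi_{n_0}>\Lambda^2\tau$ on $I$ for some $n_0$ and $\Lambda>1$. Choose $\theta\le1/4$ with $1+2\theta^2\le\Lambda$.

Fix a tree with at most $n_0$ vertices, and give each vertex $d$ independent base messages. Let $Q_0=JM_T-\lambda-\diag S$. Obtain $Q_v$ by omitting the first message at $v$, and $Q_{vw}$ by omitting also the second message at $w$. Lemma \ref{L:tail} passes to the limit. It shows that, with probability $1-o(1)$, all omitted messages and all $\|Q_v^{-1}\delta_v\|$ are at most $d^{-1/4}$ in size. As the matrices are real and symmetric,
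\[
\|(Q_0-\ri)^{-1}\delta_v\|\le\|(Q_v-\ri)^{-1}\delta_v\|+d^{-1/4}\le2d^{-1/4}
\]
for every $v$. It follows that $\|Q_0^{-1}\|=o(1)$, and hence that $\|Q_{vw}^{-1}-Q_0^{-1}\|=o(\|Q_0^{-1}\|)$.

By (\ref{Ssmall}), $Q_0/J-(M_T-\lambda/J)\to0$ in probability. The truncated sum defining $\chi_{n_0}$ is a continuous function of the matrix being inverted, also at singular matrices. Average over $T$ and its uniform root $v$, and sum over $w$ and at least $d-1$ choices of $w'$. The mean sum of $|t|$ over weak links is then at least
\[
(1-o(1))\,\frac{d-1}J\,\big(\chi_{n_0}(\lambda/J)-o(1)\big)\ge\Lambda^2 .
\]

Putting a link $(a,b,t)$ in front of a chain $(a',b',t')$ gives the first entry $a+t^2a'/(1-ba')$ and the amplitude $|tt'/(1-ba')|$. By induction, chains of weak links have $|a|\le2\theta$, and by symmetry $|b|\le2\theta$. Each link therefore multiplies the amplitude by a factor between $|t|/\Lambda$ and $2\theta$. The data of successive links depend on disjoint parts of the tree and are independent. This proves the lemma.
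\end{proof}

\begin{lemma}\label{L:noreal}
If $\chi>\tau$ on $I$ and $d$ is large, there is no real limit at any $\lambda\in JI$.
\end{lemma}

\begin{proof}
Suppose there is one. All diagonal Green functions are finite and non-zero, so the second inequality in (\ref{im}) holds with $Y$ in place of $\Im\Gamma$. In particular, each of $\PP(Y=0)$ and $\PP(Y<\infty)$ is at most its own $(d-1)$th power. Since $1$ is a median of $Y$,
\begin{equation}\label{Y}
0<Y<\infty\quad\text{almost surely.}
\end{equation}
Let $U$ be the variable $W$ of a base child with one base message omitted. By Lemma \ref{L:dich}, its density is at least some $c_1>0$ on $[-3,3]$. The density of $W$ is likewise positive. Choose $y_0>0$ and a set $\cA\subset[1,2]$ of positive measure on which the density of $W$ is bounded and $\PP(Y\ge y_0\mid W)\ge1/2$.

Start at a base child $v_0$ and pass to its first base child $v_1$. Follow a chain of $n\ge4$ weak links to $v_2$, and pass to the first base child $v_3$ of $v_2$. Let $\cN$ count the chains for which
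\[
W_{v_3}\in\cA,\qquad|t|/8\le|W_{v_2}+b|\le|t|/4 .
\]
Then $\cN\le\cN_*:=(dn_0)^n$. We have $W_{v_2}=U+\Gamma_{v_3}$, with $U$ independent of $\Gamma_{v_3}$ and of the chain. The second condition places $U$ in a subset of $[-2,2]$ of length $|t|/4$. So $\E\cN\ge c_1\PP(W\in\cA)\Lambda^n/4$.

If $\cN>0$, then $|\Gamma_{v_1}|\le1$ by (\ref{link}). Given the subtree of $v_1$, the variable $W_{v_0}$ then has density at least $c_1$ on $[1,2]$. Its unconditional density is bounded on $\cA$, so we can fix $n$ with
\[
\E[\cN\mid W_{v_0}=w]\ge2\quad\text{for almost every }w\in\cA .
\]
If $W_{v_0}\in\cA$, then $|\Gamma_{v_0}|\ge1/2$, and every counted chain gives $Y_{v_0}\ge4Y_{v_3}$, by (\ref{im}) and (\ref{link}).

Condition on the clusters above the generation of $v_3$, and on the values $W$ of the base children entering that generation. This determines $W_{v_0}$ and the counted chains. The variables $Y$ at their endpoints are conditionally independent, each with the law of $Y$ given its own $W$.

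Put $\beta=1/(2\cN_*)$. If $\PP(Y\ge y\mid W)\ge\beta$ almost everywhere on $\cA$, then almost everywhere on $\cA$
\[
\PP(Y_{v_0}\ge4y\mid W_{v_0})\ge\E[1-(1-\beta)^{\cN}\mid W_{v_0}]\ge\tfrac12\beta\,\E[\cN\mid W_{v_0}]\ge\beta .
\]
Starting from $y_0$ and iterating, we find $\PP(Y=\infty)>0$. This contradicts (\ref{Y}).
\end{proof}

\subsection{Absolute Continuity}

\begin{proposition}\label{P:ac}
If $\chi>\tau$ on $I$, the interior of $JI$ lies in $\Sigma_{\rm ac}$ for large $d$.
\end{proposition}

\begin{proof}
By Lemmas \ref{L:dich} and \ref{L:noreal}, the laws of $\Gamma(z)$, $z\in\mathcal Z$, are tight in $\HH$. Thus $r(t)=\sup_{\mathcal Z}\PP(\Im\Gamma<1/t)$ tends to zero as $t\to\infty$.

Call a vertex good if it receives a base message with imaginary part at least $1/t$. A good vertex sends a message of size at most $J+J^2t$. Suppose that a base child $v$ and all its children are good, and that its number $k_v$ of short-cut children is at most $t$. Then $\Im\Gamma_v=\Im W_v/|W_v|^2\ge t^{-6}$, once $t$ is large in terms of $d$. For large $t$, therefore,
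\[
r(t^6)\le(d+1)r(t)^{d-1}+\PP(k_v>t)\le\tfrac12r(t)^{12}+\re^{-t}.
\]
For large $t_0$, induction gives $r(t_0^{6^j})\le2^{-12^j}$. So $r$ decays faster than every power.

Since $|G(o,o)|\le1/\Im\Gamma$ for any base message $\Gamma$ received by the root, $\E|G(o,o)|^2$ is bounded on $\mathcal Z$. By Fatou's lemma, almost surely
\[
\liminf_{\eta\searrow0}\int_{JI}|G(o,o;\lambda+\ri\eta)|^2\rd\lambda<\infty .
\]
As in \cite{Kle}, weak compactness in $L^2$ shows that $\mu_o$ is absolutely continuous inside $JI$. The same then holds at every vertex. Finally, for almost every $\lambda$ the boundary values of the messages exist almost surely. They form a limit of type (a), so $\Im G(o,o;\lambda+\ri0)>0$.
\end{proof}

\section{Localised States}\label{sec:loc}

With $p$ from Lemma \ref{L:chi}, put $\gamma=p-1$, $\delta=\gamma/100$, $\epsilon=\delta/100$, and
\[
K=d^{\epsilon},\qquad R=d^{-\delta},\qquad L=d^{2\delta},\qquad q=d^{-4\delta},\qquad n_*=\ln^2d .
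\]
The \emph{detuning} of a cluster is $D=J\dist(x,\spec M_T)=J/\|g(x)\|$. A cluster is \emph{regular} if $|T|\le n_*$ and $D>L$, and \emph{resonant} otherwise. Let $\omega(r)=\PP(|T|\le n_*,\ D\le r)$. Larger clusters will be negligible, since $\E[|T|\re^{|T|/n_*};|T|>n_*]$ decays faster than every power of $d$.

\subsection{Typical Energies}

Fix an integer $m>1/\epsilon$. For a star with $k$ leaves, rooted at its centre, $g_{oo}(x)$ equals $x/(k-x^2)$ if $\kappa=0$, and $-(1+x)/(x(1+x+k))$ if $\kappa=1$. Let $\alpha_k(x)$ be this value minus the value $-1/x$ for a single vertex. We impose three conditions on $x$, the first two with a constant $A$.
\begin{itemize}
\item[(E1)] $|x|\le A$, \ $\E\|g(x)\|^p\le A$ \ and \ $\chi(x)\le\tau-1/A$.
\item[(E2)] $\max_{1\le k\le m+1}\dist(t\alpha_k(x),2\pi\mathbb Z)\ge A^{-1}\min(|t|,|t|^{-\epsilon})$ for all real $t\ne0$.
\item[(E3)] For $r\in\{10R,L\}$ and every power of two $t\in[L,d^{3/4}]$,
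\[
\PP\Big(|T|\le n_*,\ D\ge\frac tK,\ \frac{|g_{oo}(x)|}J\ge\frac1{K^2t}\Big)\ge\frac t{K^2}\,\frac{\omega(r)}r .
\]
\end{itemize}
Condition (E3) says that resonant clusters are accompanied by proportionally many clusters at each larger detuning. These will broaden the resonances.

\begin{lemma}\label{L:typ}
Almost every $x$ with $\chi(x)<\tau$ satisfies (E1) and (E2) for some $A$. In any bounded interval, the measure of the set where (E3) fails tends to zero as $d\to\infty$.
\end{lemma}

\begin{proof}
Lemma \ref{L:chi} gives (E1). For (E2) we use the theorem of Kleinbock and Margulis \cite{KM}. If $1,f_1,\dots,f_m$ are real analytic and linearly independent on an interval, and $\epsilon>1/m$, then for almost every $x$ we have $\max_k\dist(jf_k(x),\mathbb Z)\ge j^{-\epsilon}$ for all but finitely many integers $j\ge1$.

Each $\alpha_k$ has a pole which the others lack, so this applies to $f_k=\alpha_{k+1}/\alpha_1$. Almost everywhere $f_1$ is irrational, and the bound then holds for all $j$ up to a constant. Given $t$, let $2\pi j$ be the multiple of $2\pi$ nearest to $t\alpha_1$, and let $\vartheta$ be the maximum in (E2). If $j=0$, then $\vartheta\ge|t\alpha_1|$. Otherwise $|j|\le C|t|$ and $\dist(jf_k,\mathbb Z)\le C\vartheta$ for all $k$. This proves (E2).

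For (E3), fix $r$ and $t$, and divide the line into intervals $I'$ of length $\ell=t/J$. Let $\mathcal E$ be the event that $|T|\le n_*$ and $M_T$ has an eigenvalue within $\ell$ of $I'$. Then $\int_{I'}\omega(r)\rd x\le2n_*(r/J)\PP(\mathcal E)$. So, outside a fraction $1/K$ of $I'$,
\begin{equation}\label{markov}
\omega(r)\le2n_*K(r/t)\,\PP(\mathcal E).
\end{equation}
For a tree in $\mathcal E$, the inequality $D\ge t/K$ fails on a fraction at most $2n_*/K$ of $I'$. Also, $\Tr g$ increases between its poles, with derivative at least $(2\ell)^{-2}$ on $I'$. So $|\Tr g|\ge1/(K\ell)$ fails on a fraction at most $8(n_*+1)/K$.

By Markov's inequality, outside a fraction $Cn_*/K$ of $I'$, both inequalities hold on at least half of $\mathcal E$. In such a tree at least one of the equally likely roots has $|g_{oo}|\ge1/(n_*K\ell)$. The probability in (E3) is therefore at least $\PP(\mathcal E)/(2n_*)$, which suffices by (\ref{markov}). There are only $O(\ln d)$ pairs $(r,t)$.
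\end{proof}

For the rest of this section $x$ satisfies (E1)--(E3). Constants $C$, and the required size of $d$, depend only on $c$, $\tau$ and $A$. Note that (E1) keeps $x$ away from $0$. Put
\[
\varrho=d\max_{r\in\{10R,L\}}\frac{\omega(r)}r,\qquad B=\min\big(K^{10}/\varrho,\ K\sqrt d\,\big).
\]
By (E1), $\E D^{-p}\le Cd^{-1-\gamma}$. Hence $\varrho\le d^{-\gamma/2}$, $B\ge d^{\gamma/2}$, and
\begin{equation}\label{rare}
d\,\omega(L)\le Cd^{-\gamma+4\delta},\qquad dB\,\omega(L)\le K^{10}L,\qquad dB\big(\omega(10R)+q\,\omega(L)\big)\le d^{-4\delta/5}.
\end{equation}

\subsection{Smoothness of the Cavity Fields}

Let $\bar g(z)=\E(M_T-z)^{-1}_{oo}$, and define
\begin{equation}\label{window}
h(x)=\tau^{-1}\Re\bar g(x+\ri d^{-1/4}),\qquad\cI=\{\lambda:|\lambda-Jx+h(x)|<R/2\}.
\end{equation}
Since $\|g(x+\ri\eta)-g(x)\|\le2\eta^\gamma\|g(x)\|^p$, we have $h(x)=\bar g(x)/\tau+O(d^{-\gamma/4})$.

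We work at a real energy $\lambda\in\cI$ and call $F_v=S_v+\lambda-Jx$ the \emph{field} at $v$. The resolvent block of a cluster is $\mathcal G=(J(M_T-x)-\diag F)^{-1}$. For real or complex fields,
\begin{equation}\label{pert}
\max_v|F_v|\le\phi\le D/2\quad\Longrightarrow\quad\|\mathcal G\|\le2/D,\quad\|\mathcal G-g/J\|\le2\phi/D^2 .
\end{equation}
A real field $F$ is \emph{admissible} if it has a density $f$ such that
\begin{itemize}
\item[(F1)] $f\le B$;
\item[(F2)] $\PP(|F|>R)\le q$, and $f(a)\le qB$ for $|a|>R$;
\item[(F3)] $f(a)\le1/(Ka^2)$ for $|a|\ge K/R$.
\end{itemize}
With $\mathcal C(a)=1/(\pi(1+a^2))$ the Cauchy density, (F3) implies
\begin{equation}\label{split}
f\le f\,1_{[-K/R,K/R]}+(2\pi/K)\,\mathcal C .
\end{equation}

\begin{lemma}\label{L:inv}
Given $T$, let the fields on $T$ be independent and admissible, and put $\Gamma=\mathcal G_{oo}$. If $S$ is a sum of $k\in\{d-2,d-1,d\}$ independent copies of $\Gamma$, then $S+\lambda-Jx$ is admissible.
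\end{lemma}

\begin{proof}
\emph{Step 1: a single message.} We prove three estimates for $\Gamma$ and its density $f_\Gamma$:
\begin{equation}\label{one}
\E\min(1,|\Gamma-g_{oo}/J|)\le d^{-1-\gamma/2},\qquad f_\Gamma(X)\le\frac{d^{-1-\delta/2}}{X^2}\ \ (|X|\ge1/R),\qquad f_\Gamma\le d^3 .
\end{equation}

On a regular cluster, apply (\ref{split}) to each field. The resulting mixture has mass at most $2$. Fix the bounded fields and average over the Cauchy ones. For $\zeta\in\HH$, $(\Gamma+\zeta)^{-1}$ is bounded and holomorphic when the latter range over $\HH$, so its average is its value when they equal $\ri$. This is Lloyd's device \cite{Llo}. Thus $\Gamma$ has a Cauchy law, possibly degenerate, with centre $\Re\Gamma^*$ and width $\Im\Gamma^*$, where $\Gamma^*$ is the corresponding value of $\mathcal G_{oo}$. By (\ref{pert}),
\[
|\Gamma^*|\le2/D,\qquad\Im\Gamma^*\le\|\mathcal G\|^2\le4/D^2,\qquad|\Gamma^*-g_{oo}/J|\le2K/(RD^2).
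\]
So regular clusters contribute at most $C(K/R)\E D^{-p}$ to the first quantity in (\ref{one}), and at most $CX^{-2}\E D^{-p}$ to the second.

Resonant clusters contribute at most their probability to the first quantity. For the second, consider the density of $W=-1/\Gamma$ on $[-R,R]$. Given $T$, it is at most $B$, because $W-F_o$ is independent of $F_o$. If $D>10R$, then by (\ref{pert}) the event $|W|\le R$ requires some $|F_v|>R$, and (F2) improves the bound to $|T|qB$. The first two estimates now follow from (\ref{rare}).

For the third, condition on $T$, and let its root have $j$ short-cut children. By (\ref{cav}), $W-Jx-j\kappa J$ is a sum of $j+1$ independent terms, each with density at most $BJ^2/a^2$ at the point $a$. If the sum equals $a$, one term has size at least $|a|/(j+1)$. So the sum has density at most $(j+1)^3BJ^2/a^2$, and also at most $B$. Averaging gives $w^2f_W(w)\le CBd^2\le d^3$, which is the third estimate.

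\emph{Step 2: Fourier decay and (F1).} Let $\varphi$ be the characteristic function of $\Gamma$, and let $\Gamma'$ be an independent copy. We claim that
\begin{equation}\label{four}
\Psi(\xi):=1-|\varphi(\xi)|^2=\E\big(1-\cos\xi(\Gamma-\Gamma')\big)\ge K/d\qquad\text{for }|\xi|\ge B .
\end{equation}
We keep only outcomes in which $\Gamma'$ comes from a single vertex and all fields of both clusters lie in $[-R,R]$. On clusters of size at most $n_*$ this costs a constant factor.

First let $B\le|\xi|<K\sqrt d$, so that $B=K^{10}/\varrho$. Use the event in (E3) with $2K|\xi|\le t<4K|\xi|$. Its probability is at least $K^{-2}t\varrho/d\ge K^9/d$. On it, $1/(4K^3)\le|\xi g_{oo}/J|\le1/2$, while $|\xi(\Gamma-g_{oo}/J)|\le R$ and $|\xi\Gamma'|\le CK/\sqrt d$. Hence $\Psi\ge K^3/(Cd)$.

Next let $K\sqrt d\le|\xi|\le d^{2+\delta/2}$, and put $t=\xi/J$. If $\Gamma$ comes from the star with $j\le m+1$ leaves, then $\xi(\Gamma-\Gamma')=t\alpha_j+O(|t|R/d)$. The error is negligible compared with the lower bound in (E2). Hence $\Psi\ge\min(t^2,K^{-4})/C\ge K^2/(Cd)$.

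Finally let $|\xi|>d^{2+\delta/2}$, and let $\Gamma=-1/(Jx+F_o)$ come from a single vertex. It lies in an interval of length $CR/d^2$, with density at most $CBd^2$. Given $\Gamma'$, the probability that $\xi(\Gamma-\Gamma')$ is within $\vartheta=K/\sqrt d$ of $2\pi\mathbb Z$ is at most
\[
CBd^2\vartheta\,(Rd^{-2}+1/|\xi|)\le CK^2d^{-\delta/2}=o(1).
\]
Again $\Psi\ge K^2/(Cd)$, and (\ref{four}) follows.

By (\ref{one}) and Plancherel's identity, $\int|\varphi|^2\le2\pi d^3$. Fourier inversion shows that any sum of at least $d/3$ copies of $\Gamma$ has density at most $B/\pi+d^3\re^{-K/7}\le B$. This proves (F1).

\emph{Step 3: (F2).} By the inequality of von Bahr and Esseen \cite{vBE}, a centred sum of at most $d$ copies of $g_{oo}$ has $p$th absolute moment at most $Cd$. Together with (\ref{one}), this shows that a sum $S'$ of $j\le d$ copies of $\Gamma$ satisfies
\[
\PP\big(|S'-j\bar g(x)/J|>R/8\big)\le Cd^{-\gamma}R^{-p}+Cd^{-\gamma/2}R^{-1}\le q/2 .
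\]
Split $S$ into two nearly equal halves. If $|S+\lambda-Jx|>R$, then by (\ref{window}) one half deviates in this way. The other half is independent of it and has density at most $B$. Both parts of (F2) follow.

\emph{Step 4: (F3).} Let $|a|\ge K/R$ and $y=|a|/K$. By (\ref{one}), outcomes with some $|\Gamma_i|\ge y$ contribute at most $d^{-\delta/2}K^2/a^2$ to the density at $a$. In the remaining outcomes one half of $S$ has size at least $|a|/4$. By (\ref{one}), $\sum_i|\Gamma_i|1_{|\Gamma_i|<y}$ has mean at most $\mathfrak m=C+\ln|a|$. Chernoff's bound for summands in $[0,y]$ shows that these outcomes contribute at most
\[
2B\,(4\re\mathfrak m/|a|)^{K/4}\le2B|a|^{-K/8}.
\]
Both contributions are below $1/(2Ka^2)$.
\end{proof}

\subsection{Fractional Moments}

For $n\ge1$, restrict $H$ to the clusters of generation at most $n$. At each vertex of generation $n$, subtract from the diagonal an independent variable $S_v$, uniform on $h(x)+[-R/2,R/2]$. Call the resulting finite matrix $H_n$, and its resolvent $G_n$. The matrix does not depend on $\lambda$. For every $\lambda\in\cI$ the fields in generation $n$ are admissible. By Lemma \ref{L:inv} and induction, so are all fields formed from $d-2$, $d-1$ or $d$ messages in earlier generations.

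\begin{lemma}\label{L:frac}
Let $s=1-1/n_*$, and let $u$ be a child of the root. The expectation
\[
\E\sum_y\re^{\dist(o,y)/n_*}|G_n^u(u,y;\lambda)|^s,
\]
where $y$ runs over the subtree of $u$, is bounded uniformly in $n$ and $\lambda\in\cI$.
\end{lemma}

\begin{proof}
The path from $u$ to $y$ visits clusters $T_0,\dots,T_\ell$, entering $T_j$ at $o_j$ and leaving it at $v_j$, with $o_0=u$ and $v_\ell=y$. Here $T_0$ is the part of the cluster of $u$ that lies in its subtree, and we declare it resonant. Condition on the path and these clusters. Eliminating the side branches leaves a chain with independent admissible fields. Write $G^{[i,j]}$ for the resolvent of the subchain $T_i,\dots,T_j$. All these inverses exist for almost all values of the real fields, also when some fields are replaced by $\ri$.

\emph{Step 1: large fields on regular clusters.} Up to a constant, $G^{[0,\ell]}(u,y)$ is the determinant of the chain with the path deleted, divided by that of the whole chain. Both are affine in any one field $F_v$. Let the other fields be real or equal to $\ri$. A null vector at $\Im F_v>0$ must vanish at $v$, so each determinant either vanishes identically or has no zero in $\HH$.

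Unless it vanishes, the ratio $\Phi(F_v)$ thus maps $\HH$ into a half-plane whose boundary passes through $0$. After a rotation, $\Re\Phi^s$ is a positive harmonic function, and it is at least $\cos(\pi s/2)|\Phi|^s$. This gives Kolmogorov's inequality
\[
\int|\Phi(a)|^s\,\mathcal C(a)\,\rd a\le Cn_*|\Phi(\ri)|^s .
\]
By (\ref{split}), we may therefore assume that every field on a regular cluster lies in $[-K/R,K/R]\cup\{\ri\}$. The cost is a factor $(1+Cn_*/K)^{n_*}=1+o(1)$ per cluster.

\emph{Step 2: resonant runs.} A \emph{run} is a maximal string of consecutive resonant clusters. Call it \emph{mild} if it is a single cluster other than $T_0$, with $|T|\le n_*$ and $D>10R$. A mild run is \emph{soft} if all its fields lie in $[-R,R]$. Every run that is not soft is \emph{hard}. We split the expectation according to which mild runs are soft. By (F2), on the event that a mild run is hard, the law of its fields is dominated by $q$ times a sum of at most $n_*$ products of sub-probability densities bounded by $B$.

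If two fields $F_v,F_w$ have such densities, and all others are fixed, then for any subchain containing $v$ and $w$
\begin{equation}\label{weg}
\E|G(v,w)|^s\le Cn_*B ,
\end{equation}
and likewise if $v=w$. This is Wegner's argument \cite{Weg}. Let $P$ project onto the two sites, and let $G'$ be the resolvent with $\ri\eta$ added to their fields. By the resolvent identity, $\|PGP\|>1/\eta$ implies $\|PG'P\|>1/(2\eta)$. It then implies $\Im\Tr PG'P\ge\eta\|PG'P\|^2>1/(4\eta)$. Averaging each diagonal entry over its own field gives $\E\Im\Tr PG'P\le2\pi B$. So $\PP(\|PGP\|>1/\eta)\le8\pi B\eta$, which yields (\ref{weg}).

If $T_i,\dots,T_j$ is the first hard run in $T_k,\dots,T_\ell$, the resolvent identity gives
\[
|G^{[k,\ell]}(o_k,y)|=|G^{[k,i-1]}(o_k,v_{i-1})|\;|G^{[k,\ell]}(o_i,v_j)|\;|G^{[j+1,\ell]}(o_{j+1},y)| ,
\]
with empty factors equal to $1$. The fields of the run enter only the middle factor. Average over them using (\ref{weg}), and repeat with the last factor. Each hard run costs $Cn_*B$, or $Cn_*^2qB$ if it is mild.

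\emph{Step 3: the stretches between hard runs.} On such a stretch, ending at $T_k$, the resolvent entry is up to sign the product of the $G^{[j,k]}(o_j,v_j)$. Each factor is an entry of the block $\mathcal G$ of $T_j$, with $X_{j+1}=G^{[j+1,k]}(o_{j+1},o_{j+1})$ added to the field at $v_j$, and $X_{k+1}=0$.

The neighbours of a soft cluster are regular. Backward induction with (\ref{pert}) therefore gives $|X_j|\le2/L$ on regular clusters and $|X_j|\le1/R$ on soft ones. It bounds the factor of a soft cluster by $1/R$, and that of a regular cluster by
\[
|g_{o_jv_j}|/J+4K/(RD^2)\le\big(|g_{o_jv_j}|+d^{-\delta/2}\|g\|\big)/J .
\]

\emph{Step 4: the sum over paths.} We have obtained a product over blocks, a block being a regular cluster or a run. Each cluster carries the additional weight $\re^{|T|/n_*}$, a sum over its exit vertex, and at most $d$ choices of the next base edge. Since $J^{1-s}\to1$, (E1) and H\"older's inequality bound the total weight of a regular block by
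\[
(1+o(1))\frac d{J^s}\,\E\Big[\re^{|T|/n_*}\sum_v\big(|g_{ov}|+d^{-\delta/2}\|g\|\big)^s;\ |T|\le n_*\Big]\le\frac{\chi(x)}\tau+o(1).
\]
Let $w=d\,\E[|T|\re^{|T|/n_*};T\text{ resonant}]$. By (\ref{rare}), $w\le d^{-\gamma/2}$ and $Bw\le d^{3\delta}$. Among the runs not containing $T_0$, soft runs have total weight at most $w/R$. Hard runs of length one have weight at most $Cn_*^3d^{-4\delta/5}$. Longer runs have weight at most $Cn_*Bw^2/(1-w)$. All three bounds are $o(1)$.

The total weight of a block is thus less than $1$, by (E1), and the initial run has finite total weight. The sum over paths is bounded by a convergent geometric series.
\end{proof}

\subsection{Dynamical Localisation}

\begin{proposition}\label{P:loc}
If $x$ satisfies (E1)--(E3) and $d\ge d_0(c,\tau,A)$, then $\cI\subset\Sigma_{\rm loc}$.
\end{proposition}

\begin{proof}
Let $\mu_{oy}^n$ be the spectral measure of $H_n$ for the pair $\delta_o,\delta_y$. For $y\ne o$ put $\psi_y(\lambda)=G_n(o,y)/G_n(o,o)$. This rational function is regular at the atoms of $\mu^n_{oo}$. We have $\mu^n_{oy}=\psi_y\mu^n_{oo}$ and $\int|\psi_y|^2\rd\mu^n_{oo}\le1$. H\"older's inequality gives
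\[
|\mu^n_{oy}|(\cI)^2\le|\mu^n_{oy}|(\cI)^{2-s}\le\int_{\cI}|\psi_y|^s\rd\mu^n_{oo}\le\liminf_{\eta\searrow0}\frac1{2\eta}\int_{\cI}|\psi_y(\lambda)|^s\,1_{|W_o(\lambda)|\le\eta}\,\rd\lambda .
\]
The last step holds because each atom is a zero of $W_o=-1/G_n(o,o)$, with mass $1/W_o'$.

If $y$ lies in the subtree of the child $u$, then $|\psi_y|$ is $|G_n^u(u,y)|$ times the weight of the edge $ou$. Given this subtree, $W_o(\lambda)$ has density at most $B$, since it contains $d-1$ base messages from other subtrees. Fatou's lemma and Lemma \ref{L:frac} now bound $\E\sum_y\re^{\dist(o,y)/n_*}|\mu^n_{oy}|(\cI)^2$ uniformly in $n$.

Finally, $H_n\to H$ on finitely supported vectors, hence in the strong resolvent sense. So the measures $\mu^n_{oy}$ converge weakly. Total variation on an open interval is lower semicontinuous, and Fatou's lemma gives (\ref{dyn}) with $a=1/n_*$.
\end{proof}

\section{Results}\label{sec:res}

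\subsection{The Phase Diagram}

\begin{theorem}
Let $0<c<1$, $\tau>0$, $\kappa\in\{0,1\}$ and $J=\tau d$. Let $I\subset\Omega$ be a compact interval.
\begin{itemize}
\item[(a)] For large $d$, almost surely $JI\subset\spec H$.
\item[(b)] If $\chi>\tau$ on $I$, then $JI\subset\Sigma_{\rm ac}$ for large $d$.
\item[(c)] The measure of $\{x\in I:\chi(x)<\tau,\ Jx\notin\Sigma_{\rm loc}\}$ tends to zero as $d\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that $\lambda\in JI$ is outside the support of $\E\mu_o$. Then $G(o,o;\lambda+\ri\eta)$ is bounded by a deterministic constant, and its imaginary part tends to zero with $\eta$. This is incompatible with both cases of Lemma \ref{L:dich}. In the first $W_o\in\HH$, and in the second $W_o$ has a positive density near $0$.

So every open interval meeting $JI$ meets $\spec H$ with positive probability. This event is witnessed by a finitely supported approximate eigenvector, hence by a ball of some fixed radius. Balls around vertices reached from $o$ by base edges all have the same law, and are independent if their centres are far apart. The witness therefore occurs somewhere almost surely.

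(b) Apply Proposition \ref{P:ac} to a slightly larger interval in the open set $\{\chi>\tau\}\cap\Omega$.

(c) Let $\Theta(x)=x-h(x)/J$. By Lemma \ref{L:typ} and Proposition \ref{P:loc}, letting first $d$ and then $A$ grow, $J\Theta(x)\in\Sigma_{\rm loc}$ for all $x\in\{\chi<\tau\}$ outside a set whose measure tends locally to zero. By (\ref{window}), $|h|\le d^{1/4}/\tau$ and $|h'|\le d^{1/2}/\tau$ on $\R$. So $\Theta$ is a diffeomorphism tending to the identity in $C^1$. It changes any fixed bounded measurable set by a set of vanishing measure, and (c) follows.
\end{proof}

By Lemma \ref{L:chi}, the set $\mathcal K_\tau=\{x\in\Omega:\chi(x)\le\tau\}$ is closed in $\Omega$, nowhere dense and of positive measure.

\begin{corollary}
Under the same assumptions the following hold.
\begin{itemize}
\item[(i)] For every $k$ and all large $d$, there are $k$ intervals of purely absolutely continuous spectrum, any two of them separated by an interval of dynamical localisation with dense point spectrum.
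\item[(ii)] For all but countably many $\tau$, the sets $J^{-1}\Sigma_{\rm loc}$ and $J^{-1}\Sigma_{\rm ac}$ converge locally in measure on $\Omega$ to $\mathcal K_\tau$ and to its complement.
\item[(iii)] Within $\Omega$, the boundary points of $J^{-1}\Sigma_{\rm ac}$ accumulate as $d\to\infty$ only on $\mathcal K_\tau$. They do so at almost every point of $\{\chi<\tau\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Any neighbourhood of a density point of $\{\chi<\tau\}\cap\Omega$ meets $J^{-1}\Sigma_{\rm loc}$ for large $d$, by (c). Any open interval in $\Omega$ meets $J^{-1}\Sigma_{\rm ac}$ for large $d$, by (b) and Lemma \ref{L:chi}. With (b), this gives (iii). Choosing neighbourhoods of the two kinds alternately, and using (a), gives (i). Part (ii) follows from (b) and (c) whenever $\{\chi=\tau\}$ is a null set, which fails for at most countably many $\tau$.
\end{proof}

\subsection{Connectivity Matrices}

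For $\kappa=0$, single vertices and single edges already give
\[
\chi(x)\ge\frac{\re^{-c}}{|x|}+\frac{c\re^{-2c}}{\big||x|-1\big|}.
\]
These terms produce the central band and the first satellites, at $\pm J$. The eigenvalues of finite trees are exactly the totally real algebraic integers \cite{Sal}. For each such number $\theta$ and all large $d$, the energy $J\theta$ lies in a band of extended states of width at least proportional to $d$. As $\chi$ is finite almost everywhere, any finitely many of them lie in distinct bands once $\tau$, and then $d$, are large enough.

Since $\|\mathsf A^{\rm b}\|/J\to0$, the rescaled density of states converges weakly to the atomic one of the clusters. Each of these bands therefore holds a non-vanishing fraction of all states, and the total fraction of extended states tends to one. The localised intervals between them contain few states, but by part (a) they are not spectral gaps.

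\subsection{Graph Laplacians}

For $\kappa=1$ the rows of $g(x)$ sum to $-1/x$, so $\chi(x)\ge1/|x|$. The limiting main band thus contains $(-1/\tau,0)$. Every non-zero eigenvalue $\theta$ of a finite tree Laplacian gives, for large $d$, extended states of $H-d$ around $-d+J\theta$. The simplest case is $\theta=-2$, which comes from isolated short-cuts. As before, any finitely many of these bands are separated by localised states when $\tau$, and then $d$, are large.

\section{Conclusions}\label{sec:concl}

For every subcritical density of short-cuts, and strength proportional to a large base degree, small-world matrices have arbitrarily many satellite bands of extended states with localised states between them. In the limit the two phases are separated by comparing $\chi(x)$ with $J/d$, a condition that involves only finite trees.

Three questions remain open. The proofs need large $d$, so they do not cover the ring simulated in \cite{KvM}. At fixed $d$ a set of energies is left unclassified, whose rescaled measure vanishes locally for all but countably many $\tau$; we do not show that each transition takes place at a single point. Finally, the results concern the limiting operator, and the participation ratios of finite matrices would require further estimates.

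\end{document}
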